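# A short proof that loss flatness bounds the compression of neural representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness, the trace of the loss Hessian at a minimum, limits how far a neural network can stretch its representations. Chen, Recanatesi and Shea-Brown made this precise in four bounds: on the Local Volumetric Ratio (LVR), on the Maximum Local Sensitivity (MLS), and on their network-wide versions (NVR, NMLS). We derive all four, with the same constants, from a single chain of three inequalities. Each pair consisting of a sample and a layer accounts for a share of the sharpness, and no share exceeds the total. Using this fact first removes the separate treatment of layers, the lemma comparing $\ell^p$ norms, and three of the four applications of Cauchy–Schwarz. The argument also gives a smaller prefactor in the volume bounds, which is optimal for LVR.

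## 1 Introduction

Flat minima have been associated with simple models since Hochreiter & Schmidhuber (1997), although rescaling the layers can change the flatness of a network without changing its function (Dinh et al., 2017). One way to learn what flatness does control is to pass from derivatives in *parameter* space to derivatives in *feature* space. Ma & Ying (2021) did this at the first layer, and Dherin et al. (2022) and Gamba et al. (2023) carried the idea to deeper layers.

Chen, Recanatesi & Shea-Brown (2026), cited below as CRS, used this idea to bound four measures of compression by sharpness. These bounds, their Propositions 3.4, 3.6, 3.8 and 3.10, are their main result. We know of no other proof of all four. Theirs is elementary, but it treats volume and sensitivity separately, and handles each first for one layer and then for the whole network. We show that neither division is needed.

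Our contributions are the following.

1. **One proof for four bounds.** Theorem 3.2 contains the four propositions, including their intermediate inequalities, for every depth and output dimension. It covers both exact and approximate interpolation.
2. **A sharper volume bound.** With at least two outputs, a sum over samples and layers in the prefactor can be replaced by its largest term (Proposition 3.3).
3. **The role of weight sharing.** A network with three parameters shows that all four bounds fail if the Hessian is taken with respect to a shared convolution kernel (Section 4.2).

**On scope.** CRS list convolutional layers among their examples, but their Equation (4) differentiates each entry of a weight matrix independently. We prove the theorem under that same convention. Item 3 shows that it cannot be dropped, and Appendix B gives a valid replacement for shared kernels.

**Paper organization.** Section 2 fixes notation and recalls the earlier argument. Section 3 states the theorem and gives its complete proof. Section 4 contains examples, and Section 5 compares the two proofs. The appendices treat supplementary claims only.

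## 2 Background and setup

Let $f(\cdot\,;\theta):\mathbb R^M\to\mathbb R^N$, with $\theta\in\mathbb R^m$, be the network

$$
x^1=x,\qquad z^l=W_lx^l+b_l,\qquad x^{l+1}=\varphi_l(z^l)\quad(1\le l\le L),\qquad f(x;\theta)=x^{L+1}.
$$

The biases are optional, and the activations $\varphi_l$ need not act coordinatewise. For training data $(x_i,y_i)_{i=1}^n$, the loss and the sharpness are

$$
\mathcal L(\theta)=\frac1{2n}\sum_{i=1}^n\|f(x_i;\theta)-y_i\|_2^2,\qquad S=\operatorname{Tr}\nabla^2\mathcal L(\theta)=\sum_{j=1}^m\partial_j^2\mathcal L(\theta),
$$

where $\partial_j=\partial/\partial\theta_j$. For matrices, $\|\cdot\|_2$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

Write $x_i^l$ for the input to layer $l$ on sample $i$. On that sample, let $A_{il}$ and $J_{il}$ be the Jacobians of the output with respect to $x^l$ and $z^l$, respectively. Both have $N$ rows. The prefactors in the bounds are built from

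$$
c_{il}=\frac{\|W_l\|_2}{\|x_i^l\|_2}.
$$

CRS start from the inequality of Ma & Ying (2021), extended to vector outputs:

$$
\|A_{i1}\|_F\le c_{i1}\,\|\nabla_{W_1}f(x_i)\|_F. \tag{1}
$$

For volume, they raise (1) to the power $N$ and apply Cauchy–Schwarz over the samples. This produces $2N$-th powers of gradient norms, which a lemma on $\ell^p$ norms reduces to squares. Another round of both tools sums over the layers. Sensitivity takes two more applications of Cauchy–Schwarz.

We make two changes.

1. We treat the pair $(i,l)$ as a single index from the start.
2. We lower the exponent to one *before* applying Cauchy–Schwarz. The $2N$-th powers of gradient norms then never appear, and the same estimate serves for volume and sensitivity.

## 3 From the Hessian diagonal to compression of representations

Fix a nonempty set of layers $\Lambda\subseteq\{1,\dots,L\}$. Sums and maxima over $i,l$ run over $1\le i\le n$ and $l\in\Lambda$.

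**Key assumptions.**

- (i) The activations are twice differentiable near the points at which they are evaluated. This allows ReLU when no pre-activation is zero.
- (ii) For $l\in\Lambda$, the entries of $W_l$ are separate coordinates of $\theta$ and occur nowhere else in the network. The other layers may have shared weights.
- (iii) $x_i^l\ne0$ for all $i$ and all $l\in\Lambda$, so that $c_{il}$ is defined.

### 3.1 One estimate bounds both volume and sensitivity

**Definition 3.1.** The **volumetric ratio** and the **maximum local sensitivity** of the layers in $\Lambda$ are

$$
dV_\Lambda=\frac1n\sum_{i,l}\sqrt{\det(A_{il}A_{il}^T)},\qquad \mathrm{MLS}_\Lambda=\frac1n\sum_{i,l}\|A_{il}\|_2 .
$$

For $\Lambda=\{1\}$ these are the LVR and MLS of CRS. For $\Lambda=\{1,\dots,L\}$ they are the NVR and NMLS.

**Theorem 3.2.** *Suppose that $f(x_i;\theta)=y_i$ for all $i$. Then, for every $N\ge1$,*

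$$
dV_\Lambda\;\le\;\frac{N^{-N/2}}n\sum_{i,l}\|A_{il}\|_F^N\;\le\;\frac1n\Big(\sum_{i,l}c_{il}^{2N}\Big)^{1/2}\Big(\frac{nS}N\Big)^{N/2}, \tag{2}
$$

$$
\mathrm{MLS}_\Lambda\;\le\;\Big(\frac1n\sum_{i,l}c_{il}^2\Big)^{1/2}S^{1/2}. \tag{3}
$$

*If instead $\|f(x_i)-y_i\|_2\le\varepsilon$ and $\|\partial_j^2f(x_i)\|_2\le K$ for all $i,j$, the same bounds hold with $S+mK\varepsilon$ in place of $S$.*

The case $\Lambda=\{1\}$ gives Propositions 3.4 and 3.8 of CRS, and $\Lambda=\{1,\dots,L\}$ gives their Propositions 3.6 and 3.10. The error term $mK\varepsilon$ is the one in their Appendix C.

*Proof.* Put

$$
s_{il}=\|x_i^l\|_2\|J_{il}\|_F,\qquad R=\Big(\sum_{i=1}^n\sum_{j=1}^m\|\partial_jf(x_i)\|_2^2\Big)^{1/2}.
$$

Differentiating the loss twice gives $nS=R^2+\sum_{i,j}\langle f(x_i)-y_i,\partial_j^2f(x_i)\rangle$. Thus $R^2=nS$ in the exact case, and $R^2\le n(S+mK\varepsilon)$ in the approximate case.

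The derivative of $f(x_i)$ with respect to the $(a,b)$ entry of $W_l$ is $(x_i^l)_b$ times column $a$ of $J_{il}$. The squared norms of these vectors, summed over $a$ and $b$, equal $s_{il}^2$. Hence

$$
\sum_{i,l}s_{il}^2\le R^2,\qquad\text{and in particular}\qquad s_{il}\le R. \tag{4}
$$

By the chain rule $A_{il}=J_{il}W_l$, so $\|A_{il}\|_F\le\|J_{il}\|_F\|W_l\|_2=c_{il}s_{il}$. For every $k\ge1$, (4) and Cauchy–Schwarz now give

$$
\sum_{i,l}\|A_{il}\|_F^k\;\le\;\sum_{i,l}c_{il}^ks_{il}^k\;\le\;R^{k-1}\sum_{i,l}c_{il}^ks_{il}\;\le\;R^k\Big(\sum_{i,l}c_{il}^{2k}\Big)^{1/2}. \tag{5}
$$

Taking $k=1$ proves (3), because $\|A\|_2\le\|A\|_F$. Taking $k=N$ proves (2), because AM–GM for the $N$ eigenvalues of $AA^T$ gives $\det(AA^T)\le(\|A\|_F^2/N)^N$. $\square$

### 3.2 Only the largest prefactor matters for volume

When $N\ge2$, the exponent can be lowered to two instead of one. Cauchy–Schwarz is then unnecessary, and the bound improves.

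**Proposition 3.3.** *At exact interpolation, for $N\ge2$,*

$$
dV_\Lambda\le\frac1n\Big(\max_{i,l}c_{il}\Big)^N\Big(\frac{nS}N\Big)^{N/2}. \tag{6}
$$

*For every $n$, every $N\ge2$, and all prescribed positive values of $\|W_1\|_2,\|x_1\|_2,\dots,\|x_n\|_2$, some one-layer network attains equality.*

The proof is in Appendix A. The right side of (6) never exceeds that of (2). It is smaller by a factor of $\sqrt{n|\Lambda|}$ when all the $c_{il}$ are equal.

## 4 Examples

*In this section and in Appendices A and C, the example networks have no biases, and the targets are chosen equal to the outputs.*

### 4.1 The sensitivity bounds are attained

Take $N=1$, identity activations, $W_1=e_1^T$, $W_2=\dots=W_L=1$, and inputs $x_i=\pm e_1$. Every $\|A_{il}\|_2$, $c_{il}$ and $s_{il}$ equals $1$, and $S=L$. With $\Lambda=\{1,\dots,L\}$, both sides of (3) equal $L$. So the constant in (3) cannot be reduced.

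### 4.2 Shared kernels violate all four bounds

Take the single sample $x=(1,1)^T$ and the network

$$
f(x;w,v)=v^T\operatorname{ReLU}(wx),\qquad w\in\mathbb R,\quad v\in\mathbb R^2.
$$

Its first layer is a convolution with kernel size one, so $W_1=wI_2$ and $W_2=v^T$. Let $w=1$ and $v=(t,-t)^T$, with $t\ge1$. Then $\partial_wf=0$ and $\nabla_vf=(1,1)^T$, so the Hessian trace in the parameters $(w,v)$ is $S=2$. Also

$$
A_{11}=A_{12}=v^T,\qquad c_{11}=1/\sqrt2,\qquad c_{12}=t.
$$

Since $N=1$, the volume and sensitivity bounds coincide. They would give $\sqrt2\,t\le1$ for $\Lambda=\{1\}$, and $2\sqrt2\,t\le\sqrt{1+2t^2}$ for $\Lambda=\{1,2\}$. Both are false. The two positions cancel in the derivative with respect to $w$, although the output is sensitive to each of them.

## 5 Discussion: connection to earlier proofs

The local facts in our proof are known. The formula $R^2=nS$ and the comparison of input and weight derivatives appear in Ma & Ying (2021). The factorization of a layer's gradient norm, which defines $s_{il}$, appears in Goodfellow (2015). The compression metrics and the use of AM–GM are due to CRS. Dherin et al. (2022) also add up the gradient norms of all layers, in order to bound the Jacobian at the network input. The estimate $s^k\le R^{k-1}s$ is the familiar one behind comparisons of $\ell^p$ norms.

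The simplification lies in the passage from these local facts to the four bounds. Line (5) replaces Appendices D.2 and E of CRS:

| | CRS | This paper |
|---|---|---|
| Separate derivations | four | one |
| Summation | over samples, then over layers | one sum |
| Applications of Cauchy–Schwarz | four | one |
| Lemma comparing $\ell^p$ norms | proved by calculus and induction, used three times | not used |

Three standard inequalities remain, and each is used once: AM–GM, Cauchy–Schwarz, and $\|JW\|_F\le\|J\|_F\|W\|_2$. Appendix C shows that each is itself a special case of Theorem 3.2. Any proof of the theorem therefore also establishes these three.

## 6 Summary and Conclusion

The four compression bounds of CRS are the cases $k=1$ and $k=N$ of one estimate, applied to the first layer or to all layers. A variant of that estimate gives the optimal prefactor for LVR. The argument also covers residual layers, while shared kernels require a different prefactor.

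## References

A. Botev, H. Ritter and D. Barber. Practical Gauss-Newton optimisation for deep learning. *ICML*, 2017. arXiv:1706.03662.

S. Chen, S. Recanatesi and E. Shea-Brown. A simple connection from loss flatness to compressed neural representations. *Transactions on Machine Learning Research*, 2026. arXiv:2310.01770.

B. Dherin, M. Munn, M. Rosca and D. G. T. Barrett. Why neural networks find simple solutions: the many regularizers of geometric complexity. *NeurIPS*, 2022. arXiv:2209.13083.

L. Dinh, R. Pascanu, S. Bengio and Y. Bengio. Sharp minima can generalize for deep nets. *ICML*, 2017.

M. Gamba, H. Azizpour and M. Björkman. On the Lipschitz constant of deep networks and double descent. 2023. arXiv:2301.12309.

I. Goodfellow. Efficient per-example gradient computations. 2015. arXiv:1510.01799.

S. Hochreiter and J. Schmidhuber. Flat minima. *Neural Computation*, 9(1):1–42, 1997.

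C. Ma and L. Ying. On linear stability of SGD and input-smoothness of neural networks. *NeurIPS*, 2021. arXiv:2105.13462.

Z. Peng, J. Zhang, L. Qi, Y. Gao and Y. Shi. Towards the connection between activation sparsity and flat minima. 2026. arXiv:2605.25612.

## A Proof of Proposition 3.3

Let $c=\max_{i,l}c_{il}$. By (4),

$$
\sum_{i,l}\|A_{il}\|_F^N\le c^NR^{N-2}\sum_{i,l}s_{il}^2\le c^NR^N.
$$

Together with $R^2=nS$ and the first inequality of (2), this gives (6).

For equality, fix $\omega>0$ and $0<r_1\le\dots\le r_n$. Take $f(x)=\operatorname{ReLU}(Wx)$ with $W=\omega[\,I_N\ \ 0\,]$. Let $u$ be the unit vector whose first $N$ entries are $N^{-1/2}$ and whose other entries vanish. Set $x_1=r_1u$, and $x_i=-r_iu$ for $i\ge2$.

Then $J_{11}=I_N$, and $J_{i1}=0$ for $i\ge2$. Hence $nS=Nr_1^2$ and $c=\omega/r_1$, and both sides of (6) equal $\omega^N/n$. $\square$

## B Adaptation of Theorem 3.2 to related settings

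The first three statements below are given at exact interpolation.

**Residual layers.** Suppose that $x^{l+1}=x^l+\varphi_l(z^l)$ for $l<L$, and that $f=z^L$. Then $A_{il}=A_{i,l+1}+J_{il}W_l$ for $l<L$, so

$$
A_{i1}=W_L+\sum_{l<L}J_{il}W_l.
$$

The proof of (4) is unchanged, and (5) holds with $J_{il}W_l$ in place of $A_{il}$. Taking $k=1$ and using the triangle inequality gives the bound outlined in Appendix B of CRS:

$$
\mathrm{MLS}_{\{1\}}\le\|W_L\|_2+\Big(\frac1n\sum_{i=1}^n\sum_{l<L}c_{il}^2\Big)^{1/2}S^{1/2}.
$$

**Matrix-normalized sharpness.** Freeze every parameter except $W_l$, and let $S_l$ be the resulting Hessian trace. Apply (3) with $\Lambda=\{l\}$, rearrange, and sum over $l$. This gives the matrix-normalized bound in Appendix F.1 of CRS:

$$
\sum_{l=1}^L\Big(\frac1n\sum_{i=1}^n\|x_i^l\|_2^{-2}\Big)^{-1/2}\mathrm{MLS}_{\{l\}}\le\sum_{l=1}^L\|W_l\|_2\,S_l^{1/2}.
$$

**Shared kernels.** Write a convolutional layer $l$ on sample $i$ as $Z=UX$, up to a bias, where $U$ is the kernel matrix and the columns of $X$ are the input patches. If $D_q$ is the gradient of output coordinate $q$ with respect to $Z$, its gradient with respect to $U$ is $D_qX^T$. Peng et al. (2026) use this standard formula to study flatness in layers with shared weights. With $\rho=\lambda_{\min}(X^TX)^{1/2}$,

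$$
\sum_{q=1}^N\|D_qX^T\|_F^2\ge\rho^2\sum_{q=1}^N\|D_q\|_F^2=\rho^2\|J_{il}\|_F^2.
$$

So the proof of Theorem 3.2 goes through with $\rho$ in place of $\|x_i^l\|_2$ in both $s_{il}$ and $c_{il}$, provided that $\rho>0$. This requires linearly independent patches. In Section 4.2, $\rho=0$.

**Piecewise linear activations.** In a fully connected network with piecewise linear activations, $f$ is locally affine in each single parameter under assumption (i); compare Botev et al. (2017). We may then take $K=0$, so (2) and (3) hold without any interpolation assumption.

## C The three standard inequalities are special cases

Take $L=1$ throughout. Zero columns can be added to $W$ to ensure $M>N$.

**AM–GM.** Take $n=1$, the identity activation, and $W=[\,\operatorname{diag}(\sqrt{a_1},\dots,\sqrt{a_N})\ \ 0\,]$ with $a_q\ge0$. The first inequality of (2) reads $(a_1\cdots a_N)^{1/2}\le\big((a_1+\dots+a_N)/N\big)^{N/2}$.

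**The matrix norm inequality.** Take $n=1$, $\|x_1\|_2=1$, and $\varphi_1(z)=Jz$ for a fixed matrix $J$. Then $S=\|J\|_F^2$, and the second inequality of (2) reduces to $\|JW\|_F\le\|J\|_F\|W\|_2$.

**Cauchy–Schwarz.** Let $p_1,\dots,p_n>0$ be distinct, and let $q_1,\dots,q_n\ge0$. Take $N=1$, $W=e_1^T$, $x_i=e_1/p_i$, and a polynomial activation with $\varphi_1'(1/p_i)=p_iq_i$. Then $c_{i1}=p_i$, $\|A_{i1}\|_2=p_iq_i$ and $nS=\sum_iq_i^2$. Inequality (3) becomes

$$
\sum_ip_iq_i\le\Big(\sum_ip_i^2\Big)^{1/2}\Big(\sum_iq_i^2\Big)^{1/2}.
$$

The case of arbitrary real vectors follows by continuity and by taking absolute values.
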